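\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Stochastic Coordinate Descent on Convex Problems in $\R^n$\\
Has Critical Expected Rate $1/\bigl(k\log^{(n+3)/(n+1)}k\bigr)$ for $n\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee and Wright showed that, on a smooth convex problem with a solution,
the expected objective errors of stochastic coordinate descent are
summable, and hence $o(1/k)$. We determine the logarithmic factor by
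which this result can be improved in a given dimension $n\ge2$, for
fixed step sizes and i.i.d.\ sampling. There is a problem on which the
expected error stays above $1/(k\log^\beta k)$ for all large $k$ if and
only if $\beta>(n+3)/(n+1)$. By contrast, in every finite dimension,
almost every individual run falls below $1/(k\log^2k)$ infinitely often.
The upper estimate needs no bound on the level sets and extends to
proximal coordinate descent. A single example matches it up to a power
of $\log\log k$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the problem
\begin{equation}\label{eq:f}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is convex and differentiable and attains its minimum $f^*$
on a nonempty set $\Omega$. Let $L_1,\dots,L_n>0$ be such that
\begin{equation}\label{eq:Ls}
|\nabla_if(x+he_i)-\nabla_if(x)|\le L_i|h|,
\qquad x\in\R^n,\ h\in\R,\ i=1,\dots,n.
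\end{equation}
From a given point $x_0$, stochastic coordinate descent computes
\begin{equation}\label{eq:cd}
x_{k+1}=x_k-\frac{\nabla_{i_k}f(x_k)}{L_{i_k}}\,e_{i_k},
\end{equation}
where the indices $i_k$ are independent and
$\Prob(i_k=i)=p_i>0$. We write $\pmin\coloneqq\min_ip_i$ and
$\Delta_k\coloneqq f(x_k)-f^*$.

The classical guarantee is $\E\Delta_k=O(1/k)$ \cite{Nes12}. Lee and
Wright \cite{LW} sharpened it to $o(1/k)$ by proving that
\begin{equation}\label{eq:summable}
\sum_{k=0}^\infty\E\Delta_k<\infty,
\end{equation}
and they used one-dimensional monomials to show that no further power of
$k$ can be gained. What remains is a question about logarithms. For which
$\beta$ can $\E\Delta_k$ stay above $1/(k\log^\beta k)$? Summability
excludes $\beta\le1$. For gradient flow, the threshold is $\beta=2$ in
every finite dimension \cite{SW}. Since \eqref{eq:cd} is a
finite-dimensional method whose mean step is a scaled gradient step, one
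might expect the same threshold for it. We show that the threshold lies
strictly between these two values and depends on the dimension.

\begin{theorem}\label{thm:main}
Fix $n\ge2$, constants $L_i>0$, and probabilities $p_i>0$. Let
\[
\beta_n\coloneqq\frac{n+3}{n+1}.
\]
\begin{enumerate}
\item[(a)] For every convex differentiable $f$ that satisfies
\eqref{eq:Ls} and has a minimizer, and for every $x_0$, the iterates
\eqref{eq:cd} satisfy
\begin{equation}\label{eq:series}
\sum_{k=1}^\infty\frac1k\,\bigl(k\,\E\Delta_k\bigr)^{1/\beta_n}<\infty.
\end{equation}
\item[(b)] There are such an $f$ with compact level sets, a point $x_0$,
and $c>0$ for which
\[
\E\Delta_k\ge\frac{c}{k\,(\log k)^{\beta_n}(\log\log k)^{2n+8}}
\qquad\text{for all large }k.
\]
\end{enumerate}
Consequently, $\liminf_k k(\log k)^\beta\,\E\Delta_k>0$ holds for some
problem in this class if and only if $\beta>\beta_n$.
\end{theorem}

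The last assertion follows from (a) and (b) because $\sum_k1/(k\log k)$
diverges. The threshold is $5/3$ in the plane and $3/2$ in $\R^3$, and it
tends to $1$ as $n\to\infty$. Thus the logarithmic exponent implied by
\eqref{eq:summable} can be improved in each dimension, but no better
exponent holds in all finite dimensions.

Part (a) controls most iterations. Given $\epsilon>0$, let $S$ be the set
of $k\ge2$ with $\E\Delta_k>\epsilon/(k\log^{\beta_n}k)$. Then
$\sum_{k\in S}1/(k\log k)<\infty$, so $S$ has logarithmic density zero by
Kronecker's lemma. We do not claim that $S$ is finite.

We prove Theorem~\ref{thm:main} in a more general form, which gives the
sharp logarithmic exponent of $\E\Delta_k^\theta$ for each
$\theta\in[\frac12,1]$. The case $\theta=\frac12$ shows that
$\liminf_kk(\log k)^2\Delta_k=0$ almost surely. The mean can be slower
than almost every run because different runs are slow at different times,
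and the dimension limits how many such groups of runs a convex function
can keep apart. Section~\ref{sec:main} proves the upper estimate,
Section~\ref{sec:reg} extends it to regularized problems, and
Section~\ref{sec:tight} constructs the example.

\paragraph{Related Work.}
Apart from \cite{LW}, the closest work is that of Siegel and Wojtowytsch
\cite{SW}. They show that the error of a convex gradient flow in Hilbert
space can dominate any decreasing integrable function, whereas in finite
dimension $\liminf_t t(\log t)^2(f(x(t))-f^*)=0$. Their one-dimensional
examples show that the exponent $2$ is sharp, and that no fixed
improvement of $o(1/t)$ holds at all times. They also obtain summability
of the expected error for stochastic gradient descent with multiplicative
noise. Yang et al.\ \cite{Yang} prove that the $o(1/k^2)$ rate of an
accelerated method likewise has no universal remainder. We are not aware
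of an earlier dimension-dependent logarithmic threshold for the expected
error, or of an earlier form of either part of Theorem~\ref{thm:main}.

Several tools are borrowed. Inequality \eqref{eq:vi} below is the key
inequality of \cite{LW}, which builds on \cite{Nes12,LX}, used with an
arbitrary comparison point. Adding two such inequalities to compare two
trajectories is standard in the theory of gradient flows \cite{AGS}.
Lemma~\ref{lem:width} is the mean-width argument for the length of
self-contracted curves \cite{MP,DDDL}; see \cite{GBR} for gradient
descent. Outer parallel bodies and nets of mesh $\sqrt r$ come from the
approximation of convex bodies by polytopes \cite{Dud,BI}. Nested convex
sets with nonsummable Hausdorff distances underlie the convex
counterexample to the Kurdyka--\L{}ojasiewicz inequality in \cite{BDLM},
and smoothed maxima of affine functions are a common source of lower
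bounds \cite{GN}.

\section{Main Results on Unconstrained Smooth Problems}\label{sec:main}

We first normalize the problem. Multiplying the $i$th coordinate by
$\sqrt{L_i/p_i}$ turns \eqref{eq:Ls} and \eqref{eq:cd} into the same
formulas with $L_i=p_i$. We use these coordinates from now on, with the
Euclidean norm, and we translate so that $0\in\Omega$ and $f^*=0$. The
symbol $\E_k$ denotes expectation conditional on $i_0,\dots,i_{k-1}$.

The analysis uses only two properties of the method. With $F=f$ and
$A=2/\pmin$, they are
\begin{subequations}\label{eq:two}
\begin{align}
\|x_{k+1}-x_k\|^2&\le A(\Delta_k-\Delta_{k+1}),\label{eq:descent}\\
\E_k\|x_{k+1}-z\|^2&\le\|x_k-z\|^2+2\bigl(F(z)-\Delta_k\bigr)
+A(\Delta_k-\E_k\Delta_{k+1})\quad\text{for all }z.\label{eq:vi}
\end{align}
\end{subequations}
Indeed, a step in coordinate $i$ has length $|\nabla_if(x_k)|/p_i$ and
lowers $f$ by at least $|\nabla_if(x_k)|^2/(2p_i)$, which gives
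\eqref{eq:descent}. For \eqref{eq:vi}, expand the square and use
$\E_k[x_{k+1}-x_k]=-\nabla f(x_k)$, convexity, and \eqref{eq:descent}.

For $\theta\in[\frac12,1]$, define
\[
\beta(\theta)\coloneqq\frac{n-1+4\theta}{n+1},
\]
so that $\beta(\frac12)=1$ and $\beta(1)=\beta_n$. We state the upper
estimate for nonsmooth $F$, for use in Section~\ref{sec:reg}.

\begin{theorem}\label{thm:upper}
Let $F:\R^n\to[0,\infty]$ be closed and convex with $F(0)=0$. Let $x_0$
be deterministic, let each $x_k\in\dom F$ be a function of
$i_0,\dots,i_{k-1}$, and suppose that \eqref{eq:two} holds with
$\Delta_k=F(x_k)$ and some $A>0$. Then for every $\theta\in[\frac12,1]$,
\begin{equation}\label{eq:upper}
\sum_{k=1}^\infty\frac1k
\Bigl(\E\bigl[(k\Delta_k)^\theta\bigr]\Bigr)^{1/\beta(\theta)}
\le C\bigl(\|x_0\|^2+\Delta_0\bigr)^{\theta/\beta(\theta)},
\end{equation}
where $C$ depends only on $n$, $A$, and $\theta$.
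\end{theorem}

Taking $\theta=1$ gives Theorem~\ref{thm:main}(a). Taking
$\theta=\frac12$ gives $\sum_k\sqrt{\Delta_k/k}<\infty$ almost surely,
and hence $\liminf_kk(\log k)^2\Delta_k=0$ almost surely.

The hypotheses of Theorem~\ref{thm:upper} are in force for the rest of
this section. The letters $c$ and $C$ denote positive constants that
depend only on $n$, $A$, and $\theta$ and may change from line to line.

\subsection{Comparison with Proximal-Point Orbits}

Let $Tx\coloneqq\argmin_z\{F(z)+\frac12\|z-x\|^2\}$. The map $T$ is
nonexpansive and $T0=0$. For an orbit $y_t=T^tx$, the norms $\|y_t\|$
and the step lengths $d_t\coloneqq\|y_{t-1}-y_t\|$ are therefore
nonincreasing. The inclusion $y_{t-1}-y_t\in\partial F(y_t)$ gives, for
$t\ge1$ and all $z$,
\begin{gather}
\|y_t-z\|^2\le\|y_{t-1}-z\|^2+2\bigl(F(z)-F(y_t)\bigr),\label{eq:p1}\\
d_{t+1}^2\le F(y_t)-F(y_{t+1})\le d_t^2.\label{eq:p2}
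\end{gather}
Summing \eqref{eq:p1} with $z=0$ shows that $F(y_t)\le\|x\|^2/(2t)$.

The first lemma says that the random iterates follow these orbits, with
an error that does not grow with time. It also supplies the moment bound
that takes the place of bounded level sets.

\begin{lemma}\label{lem:compare}
Let $t,m\ge0$, let $z$ be a function of $i_0,\dots,i_{t-1}$, and put
$\Phi_k\coloneqq\|x_k\|^2+52A\Delta_k$. Then
\begin{gather}
\E_t\Delta_{t+m}\le F(z)+\frac{\|x_t-z\|^2+A\Delta_t}{2(m+1)},
\label{eq:comparator}\\
\E_t\|x_{t+m}-T^mx_t\|^2\le A\Delta_t,\label{eq:shadow}\\
\E_t\Phi_{t+1}^2\le\Phi_t^2.\label{eq:super}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{eq:comparator}, sum \eqref{eq:vi} over $k=t,\dots,t+m$ and use
the monotonicity of $\Delta_k$.

For \eqref{eq:shadow}, put $y_m=T^mx_t$ and $k=t+m$. By \eqref{eq:p1}
with $z=x_k$,
\[
\|x_k-y_{m+1}\|^2\le\|x_k-y_m\|^2+2\bigl(\Delta_k-F(y_{m+1})\bigr).
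\]
Adding \eqref{eq:vi} with $z=y_{m+1}$ gives
\[
\E_k\|x_{k+1}-y_{m+1}\|^2\le\|x_k-y_m\|^2+A(\Delta_k-\E_k\Delta_{k+1}),
\]
and this telescopes from $x_t=y_0$.

For \eqref{eq:super}, put $B=52A$, $\delta=\Delta_t-\Delta_{t+1}$, and
$\xi=\|x_{t+1}\|^2-\|x_t\|^2$, so that $\Phi_{t+1}=\Phi_t+\xi-B\delta$.
By \eqref{eq:vi} with $z=0$ we have $\E_t\xi\le A\,\E_t\delta$. By
\eqref{eq:descent},
\[
\xi^2\le A\delta\,(8\|x_t\|^2+2A\delta)\le8A\delta\,\Phi_t.
\]
Since $B\delta\le\Phi_t$, it follows that
$(\xi-B\delta)^2\le3\xi^2+\frac32B^2\delta^2
\le(24A+\frac32B)\delta\,\Phi_t$. Therefore
\[
\E_t\Phi_{t+1}^2-\Phi_t^2
\le\bigl(2A-2B+24A+\tfrac32B\bigr)\Phi_t\,\E_t\delta=0.\qedhere
\]
\end{proof}

\subsection{Two Geometric Estimates}

The dimension enters twice. The first estimate concerns one orbit at a
time. With $\mu$ the uniform probability measure on the unit sphere,
define
\[
V(x)\coloneqq\int\sup_{t\ge0}\,\ip{u}{T^tx}\,d\mu(u).
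\]

\begin{lemma}\label{lem:width}
The function $V$ is $1$-Lipschitz, $0\le V(x)\le\|x\|$, and
$V(x)-V(Tx)\ge c\,\|x-Tx\|$.
\end{lemma}

\begin{proof}
The first two claims follow from nonexpansiveness, $T0=0$, and
$\int u\,d\mu=0$. For the third, let $y_t=T^tx$ and assume $d_1>0$. If
$1\le t'\le t$, then repeated use of \eqref{eq:p1} with $z=y_t$ gives
$\|y_{t'}-y_t\|\le\|x-y_t\|$, that is,
\[
2\ip{y_{t'}-x}{y_t-x}\ge\|y_{t'}-x\|^2.
\]
Thus $\|y_t-x\|\ge d_1/2$ for $t\ge1$, and the unit vectors
$\omega_t=(y_t-x)/\|y_t-x\|$ have pairwise nonnegative inner products. By
Carath\'eodory's theorem, each point of their convex hull is a convex
combination of $n+1$ of them, so its norm is at least
$2\kappa\coloneqq(n+1)^{-1/2}$. Normalizing the least-norm point of the
closed convex hull gives a unit vector $\omega$ with
$\ip{\omega}{\omega_t}\ge2\kappa$ for all $t\ge1$.

If $\|u+\omega\|\le\kappa$, then $\ip{u}{y_t-x}\le-\kappa d_1/2$ for all
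$t\ge1$. The integrand in $V(x)-V(Tx)$ is therefore at least
$\kappa d_1/2$ on a cap whose measure depends only on $n$, and it is
nonnegative everywhere.
\end{proof}

The second estimate concerns all orbits at once. Define
\[
q\coloneqq\frac{n+1}2,\qquad
H_j(R)\coloneqq\sup_{\|x\|\le R}\bigl(2^jF(T^{2^j}x)\bigr)^{1/2}.
\]
The worst starting point may be different for each $j$.

\begin{lemma}\label{lem:uniform}
For every $R>0$, we have $\sum_{j\ge0}H_j(R)^q\le CR^q$.
\end{lemma}

\begin{proof}
Replacing $F$ by $F(R\,\cdot)/R^2$, we may take $R=1$. Let $\mathbb B$ be
the closed unit ball and, for $i\ge0$, put
\[
S_i=\{x\in\mathbb B:F(x)\le2^{-i}\},\qquad
h_i=\max_{x\in S_i}\dist(x,S_{i+2})\le1.
\]
Suppose that $x$ attains $h_i>0$. The set $S_{i+2}$ lies in a half-space
at distance $h_i$ from $x$, so $x+\mathbb B$ has a cap of height $h_i$
outside $S_{i+2}+\mathbb B$. This cap contains a cone of height $h_i$ and
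base radius $\sqrt{h_i}$. Hence
\[
c\,h_i^q\le\vol(S_i+\mathbb B)-\vol(S_{i+2}+\mathbb B),
\qquad\text{and so}\qquad\sum_{i\ge0}h_i^q\le C.
\]

Now let $y_t=T^tx$ with $x\in\mathbb B$, so that $y_t\in S_0$ for
$t\ge1$. If $t\ge1$ and $F(y_t)\in(2^{-i-1},2^{-i}]$, the subgradient
inequality at the nearest point of $S_{i+2}$ gives $d_th_i\ge2^{-i-2}$.
These times $t$ are consecutive, and by \eqref{eq:p2} there are at most
$1+2^{i+3}h_i^2$ of them. Consequently $F(y_t)>2^{-i-1}$ implies
\[
t\le t_i\coloneqq\sum_{l=0}^i2^la_l,
\qquad\text{where}\quad a_l\coloneqq2^{-l}+8h_l^2.
\]
Group the indices $j$ with $H_j(1)>0$ according to the $i\ge0$ for which
$2^{-j}H_j(1)^2\in(2^{-i-1},2^{-i}]$. In group $i$ we have $2^j\le t_i$
and $H_j(1)^2\le2^{j-i}$, so this group contributes at most
$C(2^{-i}t_i)^{q/2}$ to the sum. Finally,
$2^{-i}t_i\le C\max_{l\le i}2^{(l-i)/2}a_l$, whence
\[
\sum_{i\ge0}(2^{-i}t_i)^{q/2}
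\le C\sum_{i\ge0}\sum_{l\le i}2^{(l-i)q/4}a_l^{q/2}
\le C\sum_{l\ge0}\bigl(2^{-lq/2}+h_l^q\bigr)\le C.\qedhere
\]
\end{proof}

\subsection{Coordinate Descent}

We start a proximal-point orbit at each dyadic time and set
\[
Z_j\coloneqq\bigl(2^jF(T^{2^j}x_{2^j})\bigr)^{1/2}.
\]
Lemma~\ref{lem:uniform} bounds the largest values of $Z_j$. The next
lemma bounds its mean, and Theorem~\ref{thm:upper} follows by
interpolation.

\begin{lemma}\label{lem:mean}
For every $J\ge0$, we have
$\E_{2^J}\sum_{j\ge J}Z_j\le C\,\Phi_{2^J}^{1/2}$.
\end{lemma}

\begin{proof}
For any orbit $y_t=T^tx$, summing \eqref{eq:p2} gives
$F(y_{2^j})\le\sum_{i\ge j}2^id_{2^i}^2$, and Lemma~\ref{lem:width} gives
$2^id_{2^i}\le C(V(x)-V(y_{2^i}))$. Taking $x=x_{2^j}$ and $i=j+l$, we
obtain
\begin{equation}\label{eq:Zj}
Z_j\le C\sum_{l\ge0}2^{-l/2}
\Bigl(V(x_{2^j})-V(T^{2^{j+l}}x_{2^j})\Bigr).
\end{equation}
For $j\ge J$, put $v_j=\E_{2^J}V(x_{2^j})$ and
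$\epsilon_j=(A\,\E_{2^J}\Delta_{2^j})^{1/2}$. The function $V$ is
nonincreasing along orbits and $2^{j+l}\le2^{j+l+1}-2^j$. Since $V$ is
$1$-Lipschitz, \eqref{eq:shadow} yields
\[
\E_{2^J}V(T^{2^{j+l}}x_{2^j})
\ge\E_{2^J}V(T^{2^{j+l+1}-2^j}x_{2^j})\ge v_{j+l+1}-\epsilon_j.
\]
By \eqref{eq:super} and Jensen's inequality,
$0\le v_j\le\Phi_{2^J}^{1/2}$. By \eqref{eq:comparator} with $z=0$ and
the inequality $2^j-2^J+1\ge2^{j-J}$, we also have
$\epsilon_j^2\le A\,2^{J-j}\Phi_{2^J}$. Thus, for every $J'\ge J$,
\[
\sum_{j=J}^{J'}(v_j-v_{j+l+1}+\epsilon_j)\le(l+1+C)\,\Phi_{2^J}^{1/2}.
\]
Substitute this into \eqref{eq:Zj}, sum over $l$, and let $J'\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $\Phi_0=0$ is trivial. Dividing distances by $\Phi_0^{1/2}$ and
function values by $\Phi_0$ preserves \eqref{eq:two}, so we assume
$\Phi_0=1$. Then $\E\Delta_k\le1/(k+1)$ by \eqref{eq:comparator}. Put
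$\nu=1/\beta(\theta)\in(0,1]$ and note that
\begin{equation}\label{eq:exponents}
(2\theta-1)\nu=q(1-\nu).
\end{equation}

Let $k=2^j$. Apply \eqref{eq:comparator} with $t=m=2k$ and $z=T^kx_k$,
and then \eqref{eq:shadow}, to get
$\E_k[k\Delta_{4k}]\le Z_j^2+A\Delta_k$. By Jensen's inequality and the
subadditivity of $t\mapsto t^\theta$,
\[
\E\bigl[(2^j\Delta_{2^{j+2}})^\theta\bigr]
\le\E Z_j^{2\theta}+C\,2^{-j\theta}.
\]
Because $\Delta_k$ is nonincreasing, the terms of \eqref{eq:upper} with
$2^{j+2}\le k<2^{j+3}$ sum to at most $C$ times the $\nu$th power of the
left-hand side. The terms with $k\le3$ are bounded. It therefore suffices
to show that
\begin{equation}\label{eq:goal}
\sum_{j\ge0}\bigl(\E Z_j^{2\theta}\bigr)^\nu\le C.
\end{equation}

Partition the sample space into $G_{j,0}=\{\|x_{2^j}\|\le1\}$ and
$G_{j,m}=\{2^{m-1}<\|x_{2^j}\|\le2^m\}$, $m\ge1$, and put
$\pi_{j,m}=\E[Z_j\mathbf 1_{G_{j,m}}]$. We claim that
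\begin{equation}\label{eq:tail}
\sum_{j\ge0}\pi_{j,m}\le C\,8^{-m}.
\end{equation}
For $m=0$ this follows from Lemma~\ref{lem:mean} with $J=0$ and
\eqref{eq:super}. For $m\ge1$, let $\tau$ be the first $j$ with
$\|x_{2^j}\|>2^{m-1}$. Apply Lemma~\ref{lem:mean} on each event
$\{\tau=J\}$, where $\Phi_{2^J}^{1/2}>2^{m-1}$, to obtain
\[
\sum_{j\ge0}\pi_{j,m}
\le C\,\E\bigl[\Phi_{2^\tau}^{1/2}\mathbf 1_{\tau<\infty}\bigr]
\le C\,8^{-m}\,\E\bigl[\Phi_{2^\tau}^2\mathbf 1_{\tau<\infty}\bigr].
\]
The last expectation is at most $1$, by optional stopping for the
nonnegative supermartingale $\Phi_k^2$. This proves \eqref{eq:tail}.

On $G_{j,m}$ we have $Z_j\le H_j(2^m)$. Subadditivity of
$t\mapsto t^\nu$, H\"older's inequality with \eqref{eq:exponents},
Lemma~\ref{lem:uniform}, and \eqref{eq:tail} now give
\begin{align*}
\sum_j\bigl(\E Z_j^{2\theta}\bigr)^\nu
&\le\sum_m\sum_j\bigl(H_j(2^m)^{2\theta-1}\pi_{j,m}\bigr)^\nu\\
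&\le\sum_m\Bigl(\sum_jH_j(2^m)^q\Bigr)^{1-\nu}
\Bigl(\sum_j\pi_{j,m}\Bigr)^\nu
\le C\sum_m\bigl(2^{(2\theta-1)m}\,8^{-m}\bigr)^\nu\le C,
\end{align*}
where the factors involving $H_j$ are omitted if $\theta=\frac12$. This
is \eqref{eq:goal}.
\end{proof}

\section{Regularized Problems}\label{sec:reg}

We next treat
\begin{equation}\label{eq:F}
\min_{x\in\R^n}F(x)\coloneqq f(x)+\sum_{i=1}^n\psi_i(x^{(i)}),
\end{equation}
where $x^{(i)}$ is the $i$th coordinate of $x$, the function $f$ is convex
and differentiable and satisfies \eqref{eq:Ls}, and each $\psi_i$ is
closed, proper, and convex. At $x=x_k\in\dom F$, proximal coordinate
descent draws $i=i_k$ as before and moves to $x+h_ie_i$, where $h_i$
minimizes
\[
Q_i(h)\coloneqq\nabla_if(x)\,h+\frac{L_i}2h^2
+\psi_i(x^{(i)}+h)-\psi_i(x^{(i)}).
\]

\begin{theorem}\label{thm:prox}
Suppose that \eqref{eq:F} has a solution, with value $F^*$, and that
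$x_0\in\dom F$. Then the errors $\Delta_k=F(x_k)-F^*$ of proximal
coordinate descent make the series in \eqref{eq:upper} converge for every
$\theta\in[\frac12,1]$. In particular, \eqref{eq:series} holds.
\end{theorem}

\begin{proof}
Normalize as before, so that $L_i=p_i$ and $F(0)=F^*=0$. We verify
\eqref{eq:two} with $A=2/\pmin$. By \eqref{eq:Ls}, the decrease
$\delta_i\coloneqq F(x)-F(x+h_ie_i)$ is at least $-Q_i(h_i)$. Since $Q_i$
is $p_i$-strongly convex,
\[
\frac{p_i}2(h-h_i)^2\le Q_i(h)-Q_i(h_i)\le Q_i(h)+\delta_i
\qquad\text{for all }h.
\]
The choice $h=0$ gives \eqref{eq:descent}. The choice $h=z^{(i)}-x^{(i)}$
gives
\[
p_i\bigl(\|x+h_ie_i-z\|^2-\|x-z\|^2\bigr)
\le2\bigl(\nabla_if(x)(z^{(i)}-x^{(i)})
+\psi_i(z^{(i)})-\psi_i(x^{(i)})\bigr)+2\delta_i.
\]
Sum over $i$, and use convexity of $f$ and
$2\sum_i\delta_i\le A\sum_ip_i\delta_i$, to obtain \eqref{eq:vi}.
Theorem~\ref{thm:upper} now applies.
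\end{proof}

Since $\psi_i\equiv0$ is allowed, the example of the next section shows
that the threshold for proximal coordinate descent is also $\beta_n$ when
$n\ge2$.

\section{Tightness of the Logarithmic Exponent}\label{sec:tight}

One problem shows that all the exponents in Theorem~\ref{thm:upper} are
sharp. We keep the normalization $L_i=p_i$. Undoing it and taking
$\theta=1$ in the following result gives Theorem~\ref{thm:main}(b).

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and let the probabilities $p_i>0$ be given. There are a
convex function $f$ on $\R^n$ with compact level sets and
$\pmin$-Lipschitz gradient, a point $x_0$, and $c>0$ such that the
iterates \eqref{eq:cd} with $L_i=p_i$ satisfy
\[
\E\bigl[(k\Delta_k)^\theta\bigr]
\ge\frac{c}{(\log k)^{\beta(\theta)}(\log\log k)^{2n+8}}
\]
for all $\theta\in[\frac12,1]$ and all large $k$.
\end{theorem}

The plan is as follows. A short first phase uses the random choice of
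coordinates to spread the iterates over a hyperplane. After that, the
level sets behave like a polytope whose facets move inward by a distance
$r$, one facet per doubling of $k$. Up to lower-order factors, there is
room for $r^{-(n-1)/2}$ facets, and each can be moved $1/r$ times, which
covers $\log k\approx r^{-(n+1)/2}$ doublings. At each of them, a fraction
$r^{(n-1)/2}$ of the runs has error $r^2/k$.

In this section, $c$ and $C$ depend only on $n$ and the $p_i$. Put
$\lambda\coloneqq1/\pmin\ge2$. For a convex function $G:\R^n\to\R$, the
Moreau envelope
\[
G^\lambda(x)\coloneqq\min_z\Bigl\{G(z)+\frac1{2\lambda}\|z-x\|^2\Bigr\}
\]
is convex, and its gradient $(x-\hat x)/\lambda$ is $\pmin$-Lipschitz.
Here $\hat x$ is the minimizing $z$, which we call the proximal point of
$x$ for $G$. We use the following immediate consequence of the
definition.

\begin{lemma}\label{lem:local}
Let $g\le G$ be finite convex functions, and let $\hat x$ be the proximal
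point of $x$ for $g$. If $G(\hat x)=g(\hat x)$, then $\hat x$ is also the
proximal point of $x$ for $G$. Hence $G^\lambda(x)=g^\lambda(x)$ and
$\nabla G^\lambda(x)=\nabla g^\lambda(x)$.
\end{lemma}

\subsection{Spreading the Iterates}

Define the unit vector $v=(\sqrt{p_1},\dots,\sqrt{p_n})$, and let
\[
\Pi=\{x:\ip vx=1\},\qquad g_0(x)=\tfrac13\bigl(\ip vx-1\bigr)_+^3.
\]
If $s=\ip vx-1\in(0,1]$, then $\nabla g_0^\lambda(x)=\delta v$, where
$\delta>0$ solves $\sqrt\delta+\lambda\delta=s$. In particular,
\begin{equation}\label{eq:delta}
\frac{s^2}{(1+\lambda)^2}\le\delta\le\min\{s^2,s/2\}.
\end{equation}
Let $\tilde x_k$ be the coordinate descent iterates for $g_0^\lambda$,
from a point $x_0$ with $\ip v{x_0}=2$. With $s_k=\ip v{\tilde x_k}-1$
and $\delta_k$ the corresponding value of $\delta$, we have
\[
\tilde x_{k+1}=\tilde x_k-\delta_k\zeta_k,
\qquad\zeta_k\coloneqq e_{i_k}/\sqrt{p_{i_k}}.
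\]
Since $\ip v{\zeta_k}=1$ for every index, $s_{k+1}=s_k-\delta_k$, and the
sequences $s_k$ and $\delta_k$ are deterministic. By \eqref{eq:delta},
$(1+\lambda)^{-2}\le1/s_{k+1}-1/s_k\le2$, so
\begin{equation}\label{eq:sk}
\frac c{k+1}\le s_k\le\frac C{k+1},\qquad
\frac c{(k+1)^2}\le\delta_k\le\frac C{(k+1)^2}.
\end{equation}
Thus $\tilde x_k$ converges to a random point $\tilde x_\infty\in\Pi$,
and
\begin{equation}\label{eq:rest}
\|\tilde x_k-\tilde x_{k'}\|\le\sqrt\lambda\,s_k
\qquad\text{for }k\le k'\le\infty.
\end{equation}

\begin{lemma}\label{lem:density}
The point $\tilde x_\infty$ has a continuous density on $\Pi$.
\end{lemma}

\begin{proof}
For $\xi\perp v$, the variable $\ip\xi{\zeta_k}$ has mean zero and
variance $\|\xi\|^2$, and it is bounded by $\sqrt\lambda\|\xi\|$. Hence
there is $c_0>0$ such that
$|\E\exp(\mathrm i\ip\xi{\zeta_k})|\le\exp(-\|\xi\|^2/4)$ when
$\|\xi\|\le c_0$. For large $\|\xi\|$, \eqref{eq:sk} gives
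$\delta_k\|\xi\|\le c_0$ for all $k\ge C\|\xi\|^{1/2}$. By independence,
\[
\bigl|\E\exp(\mathrm i\ip\xi{\tilde x_\infty})\bigr|
\le\exp\Bigl(-\frac{\|\xi\|^2}4\sum_{k\ge C\|\xi\|^{1/2}}\delta_k^2\Bigr)
\le\exp\bigl(-c\|\xi\|^{1/2}\bigr).
\]
The characteristic function is therefore integrable over $v^\perp$, and
Fourier inversion gives the result.
\end{proof}

Translating $x_0$ by a vector orthogonal to $v$ translates the whole
process. Since $n\ge2$, we can therefore fix $x_0$ so that the density is
positive at a point $z^*\in\Pi$ with $\|z^*\|=2$.

\subsection{The Objective Function}

The objective is built from groups of affine functions, indexed by
$m\ge m_0$. The integer $m_0$ depends only on $n$ and the $p_i$, and is
taken large enough for the finitely many requirements that appear below.
Put
\[
\rho_m=2+\frac1m,\qquad
\eta_m=\frac{\rho_m-\rho_{m+1}}5=\frac1{5m(m+1)},\qquad
N_m=2^m,\qquad r_m=\frac{\eta_m}{N_m}.
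\]
We have $\frac16\le r_{m+1}/r_m<\frac12$, and we require
$\sqrt{r_m}\le\eta_m/2$. When one group is fixed we often drop the
subscript $m$.

\paragraph{Directions.}
Choose points $z_m^*\in\Pi$ with $\|z_m^*\|=\rho_m-\frac32\eta_m$ and
$z_m^*\to z^*$. In the closed ball of $\Pi$ with center $z_m^*$ and radius
$\eta/2$, take a maximal set $z_1,\dots,z_M$ of points at mutual distance
at least $24\sqrt r$, and put $u_a=z_a/\|z_a\|$. Comparing volumes in
$\Pi$ gives
\begin{equation}\label{eq:M}
M=M_m\ge\Bigl(\frac{\eta}{48\sqrt r}\Bigr)^{n-1}.
\end{equation}
Since $z_a=u_a/\ip v{u_a}$ and $\ip v{u_a}\ge\frac13$, we have
$\|z_a-z_{a'}\|\le12\|u_a-u_{a'}\|$. Thus
\begin{equation}\label{eq:net}
\rho_m-2\eta\le\|z_a\|\le\rho_m-\eta,\qquad
\|u_a-u_{a'}\|\ge2\sqrt r\quad(a\ne a').
\end{equation}

\paragraph{Offsets and slopes.}
Set $W_{m_0}=r_{m_0}^7$ and $W_{m+1}=\eta_m2^{-N_mM_m}W_m$. For
$m_0\ge5$, induction gives
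\begin{equation}\label{eq:W}
W_m\le r_m^7,
\end{equation}
and we require $\lambda W_m\le r_m/4$. Group $m$ consists of the functions
\[
P_{m,\ell,a}(x)=w_{\ell,a}\bigl(\ip{u_a}x-b_\ell\bigr),
\qquad0\le\ell\le N+1,\quad1\le a\le M,
\]
with
\[
\begin{array}{lll}
b_0=\rho_m-3\eta,&w_{0,a}=W_m,&\\[2pt]
b_\ell=b_0-\ell r,&w_{\ell,a}=2^{-(\ell-1)M-a}\,W_m&(1\le\ell\le N),\\[2pt]
b_{N+1}=b_N-\eta=\rho_{m+1},\qquad&w_{N+1,a}=2^{-NM}W_m.&
\end{array}
\]
All offsets in group $m$ are at least $\rho_{m+1}>2$, and all slopes are
at most $W_m$.

With $\Lambda\coloneqq2+\sqrt\lambda$, define
\begin{equation}\label{eq:example}
G(x)=\max\Bigl\{g_0(x),\ \|x\|-3-\Lambda,\
\sup_{m,\ell,a}P_{m,\ell,a}(x)\Bigr\},\qquad f=G^\lambda.
\end{equation}
The function $G$ is finite, convex, and nonnegative, and $G(0)=0$. Hence
$f$ is convex with $\pmin$-Lipschitz gradient, and $f^*=f(0)=0$. The
second entry of the maximum makes the level sets of $f$ compact.

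\subsection{Slow Runs}

Let $x_k$ be the coordinate descent iterates for $f$, generated from the
same $x_0$ and the same indices as $\tilde x_k$. Fix a group $m$ and an
index $a$, and put
\[
K=\lceil r^{-2}\rceil,\qquad Y=\tilde x_K-s_Kv\in\Pi,\qquad
\mathcal E=\{\|Y-z_a\|\le\sqrt r\}.
\]
The event $\mathcal E$ depends only on $i_0,\dots,i_{K-1}$, and
$cr^2\le s_K\le Cr^2$ by \eqref{eq:sk}. On $\mathcal E$, \eqref{eq:net}
gives
\begin{equation}\label{eq:Y}
\|Y\|\le\rho_m-\eta_m/2,\qquad\ip{u_a}Y\ge b_0.
\end{equation}
We first show that the affine functions do not disturb the runs that
approach $z_a$.

\begin{lemma}\label{lem:approach}
We have $\Prob(\mathcal E)\ge c\,r^{(n-1)/2}$. On $\mathcal E$, we have
$x_K=\tilde x_K$ and $\Delta_K\le s_K^3$.
\end{lemma}

\begin{proof}
By \eqref{eq:rest}, $\|Y-\tilde x_\infty\|\le\Lambda s_K\le\sqrt r/2$ for
large $m_0$. So $\mathcal E$ contains the event
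$\{\|\tilde x_\infty-z_a\|\le\sqrt r/2\}$. The probability bound follows
because the density is bounded below near $z^*$.

Assume $\mathcal E$ and let $k\le K$. The proximal point of $\tilde x_k$
for $g_0$ is $\hat x=\tilde x_k-\lambda\delta_kv$. By \eqref{eq:delta}
and \eqref{eq:rest}, we have $g_0(\hat x)=\delta_k^{3/2}/3\ge cs_k^3$ and
$\|\hat x-Y\|\le\Lambda s_k$. Thus
\[
\|\hat x\|\le\rho_m-\eta_m/2+\Lambda s_k\le3+\Lambda.
\]
We check that $G(\hat x)=g_0(\hat x)$. The second entry in
\eqref{eq:example} is nonpositive at $\hat x$.

Consider a function in a group $j<m$. Since
$\rho_m-\eta_m/2\le\rho_{j+1}-\eta_{j+1}/2$, its value at $\hat x$ is at
most $W_j(\Lambda s_k-\eta_{j+1}/2)_+$. If this is positive, then
$s_k\ge\eta_{j+1}/(2\Lambda)$, so the value is at most
$4\Lambda^3W_j\eta_{j+1}^{-2}s_k^3$. By \eqref{eq:W}, this is at most
$g_0(\hat x)$ for all $j\ge m_0$ when $m_0$ is large.

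A function in a group $j\ge m$ has value at most
$(1+\Lambda)W_m\le(1+\Lambda)r^7$ at $\hat x$, whereas
$g_0(\hat x)\ge cs_K^3\ge cr^6$. Again $g_0(\hat x)$ is the larger when
$m_0$ is large.

By Lemma~\ref{lem:local}, $f$ and $g_0^\lambda$ have the same value and
gradient at $\tilde x_k$ for every $k\le K$. Induction gives
$x_k=\tilde x_k$ for $k\le K$, and
$\Delta_K\le g_0(\tilde x_K)\le s_K^3$.
\end{proof}

Next we follow the proximal-point orbit of $Y$. Here $T$ is the map of
Section~\ref{sec:main} for $F=f$.

\begin{lemma}\label{lem:slow}
Let $1\le\ell\le N$ and $w=w_{\ell,a}$. On $\mathcal E$, for every
integer $0\le k\le r/(2w)$,
\[
\ip{u_a}{T^kY}\ge b_\ell+r/2.
\]
\end{lemma}

\begin{proof}
Write $Y=t_0u_a+y^\perp$ with $y^\perp\perp u_a$. Then $t_0\ge b_0$ and
$\|y^\perp\|\le\sqrt r$. Put
\[
y(t)=tu_a+y^\perp,\qquad
\varphi(t)=\max_{0\le l\le N+1}w_{l,a}(t-b_l).
\]
We have $G\ge\varphi(\ip{u_a}{\cdot})$ everywhere, and we claim that
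\begin{equation}\label{eq:ridge}
G(y(t))=\varphi(t)\qquad\text{for }b_N\le t\le t_0.
\end{equation}
For such $t$, the term $l=N+1$ gives $\varphi(t)\ge W_{m+1}>0$. Also
$\ip v{y(t)}\le1$ and $\|y(t)\|\le\|Y\|\le\rho_m\le3$. Hence the first two
entries in \eqref{eq:example} and all groups $j<m$ are nonpositive at
$y(t)$, and all groups $j>m$ are at most $W_{m+1}$ there.

It remains to treat group $m$ with $a'\ne a$. Let
$D=\|u_{a'}-u_a\|\ge2\sqrt r$. Since $t\ge2$,
\[
\ip{u_{a'}}{y(t)}=t\bigl(1-D^2/2\bigr)+\ip{u_{a'}-u_a}{y^\perp}
\le t-D^2+D\sqrt r\le t-r.
\]
For $l\in\{0,N+1\}$ the slope does not depend on $a'$, so
$P_{m,l,a'}(y(t))\le\varphi(t)$. For $1\le l\le N$ we have
$w_{l,a'}\le w_{l-1,a}$, so
\[
P_{m,l,a'}(y(t))\le w_{l,a'}(t-b_{l-1})
\le w_{l-1,a}(t-b_{l-1})_+\le\varphi(t).
\]
This proves \eqref{eq:ridge}.

Let $\sigma$ be the derivative of the one-dimensional envelope
$\varphi^\lambda$. It is continuous, takes values in $(0,W_m]$, and
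satisfies $\sigma(t)\in\partial\varphi(t-\lambda\sigma(t))$. If
$b_N+r/2\le t\le t_0$, then $t-\lambda\sigma(t)\in[b_N,t_0]$, so
Lemma~\ref{lem:local} and \eqref{eq:ridge} give
\[
\nabla f(y(t))=\sigma(t)u_a.
\]
If in addition $t\le b_{\ell-1}$, then the terms of $\varphi$ with
$l<\ell$ are nonpositive, and hence inactive, at $t-\lambda\sigma(t)$. In
that case $\sigma(t)\le w$.

We now show by induction that, for $k\le r/(2w)$, we have $T^kY=y(t_k)$
with $b_{\ell-1}-kw\le t_k\le t_0$. This holds for $k=0$. Suppose it holds
for $k$, with $k+1\le r/(2w)$. The number $t'=b_{\ell-1}-(k+1)w$ lies in
$[b_N+r/2,\,b_{\ell-1}]$, so
\[
t'+\sigma(t')\le t'+w\le t_k\le t_k+\sigma(t_k).
\]
By continuity there is $t_{k+1}\in[t',t_k]$ with
$t_{k+1}+\sigma(t_{k+1})=t_k$. This says that
$y(t_{k+1})+\nabla f(y(t_{k+1}))=y(t_k)$, that is, $y(t_{k+1})=Ty(t_k)$,
which completes the induction. Finally,
$t_k\ge b_{\ell-1}-r/2=b_\ell+r/2$.
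\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f$ from \eqref{eq:example}. Fix $m$, $a$, and $1\le\ell\le N$, put
$w=w_{\ell,a}$, and let $k\le r/(2w)$. On $\mathcal E$,
Lemma~\ref{lem:approach}, \eqref{eq:shadow}, and nonexpansiveness of $T$
give
\[
\E_K\|x_{K+k}-T^kY\|^2\le2A\Delta_K+2\|x_K-Y\|^2
\le2As_K^3+2s_K^2\le Cr^4.
\]
For large $m_0$, Markov's inequality shows that
$\|x_{K+k}-T^kY\|\le r/8$ with conditional probability at least
$\frac12$. Now $f\ge P_{m,\ell,a}^\lambda=P_{m,\ell,a}-\lambda w^2/2$ and
$\lambda w\le r/4$. On that event, Lemma~\ref{lem:slow} therefore yields
\[
\Delta_k\ge\Delta_{K+k}\ge w\Bigl(\frac r2-\frac r8\Bigr)-\frac{wr}8
=\frac{wr}4.
\]
Writing $\tau=\tau_{m,\ell,a}\coloneqq r/(2w)$, we have shown that
\begin{equation}\label{eq:prob}
\Prob\Bigl(\Delta_k\ge\frac{r_m^2}{8\tau}\Bigr)\ge c\,r_m^{(n-1)/2}
\qquad\text{for all }k\le\tau.
\end{equation}

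It remains to check that the times $\tau$ cover all scales. Those of
group $m$ are $2^jr_m/(2W_m)$ for $j=1,\dots,N_mM_m$. The ratio of the
first time of group $m$ to the last time of group $m-1$ is
$2r_m/(r_{m-1}\eta_{m-1})$, which lies between $1$ and $1/\eta_m$. Given
a large $k$, let $\tau$ be the first of all these times that is at least
$k$, and let $m>m_0$ be its group. Then $\tau\le k/\eta_m$. Moreover, $k$
exceeds the last time of group $m-1$, which is at least
$2^{N_{m-1}M_{m-1}}$ by \eqref{eq:W}. Using $M_{m-1}\ge1$ and then
\eqref{eq:M}, we get
\[
\log k\ge c\,2^m,\qquad\log k\ge c\,\eta_m^n\,r_m^{-(n+1)/2}.
\]
The first inequality gives $\eta_m\ge c(\log\log k)^{-2}$, and the second
gives $r_m\ge c\,\eta_m^2(\log k)^{-2/(n+1)}$. By \eqref{eq:prob},
\[
\E\bigl[(k\Delta_k)^\theta\bigr]
\ge c\,r_m^{(n-1)/2}\bigl(\eta_mr_m^2\bigr)^\theta
\ge c\,\eta_m^{\,n-1+5\theta}(\log k)^{-\beta(\theta)}.
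\]
Since $2(n-1+5\theta)\le2n+8$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the power of
$\log k$ exactly, and they show that the exponent $1/\beta(\theta)$ in
\eqref{eq:upper} cannot be lowered. They do not determine the power of
$\log\log k$. A lower bound of order
$1/(k(\log k)^{\beta_n}(\log\log k)^\gamma)$ on $\E\Delta_k$, valid for
all large $k$, is impossible for $\gamma\le\beta_n$ by \eqref{eq:series}
and is attained for $\gamma=2n+8$. We leave the intermediate range open.

\end{document}
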